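\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algorithm}[theorem]{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\tr}{\operatorname{tr}}

\title{Polynomial HJB feedback of dimension-independent degree\\ for nearly symmetric non-convex objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Controlled consensus-based optimization (CBO) steers a swarm with the gradient of a polynomial that approximates the solution of a discounted Hamilton--Jacobi--Bellman (HJB) equation. We prove that the degree can be chosen independently of the dimension for objectives on a box that are uniformly close to block-symmetric Lipschitz functions, with costs and distances measured per coordinate. Neither convexity nor smoothness is required. The class contains the Rastrigin, Ackley and Rosenbrock benchmarks, and heterogeneous interaction energies on dense graphs, lattices and planar graphs of bounded degree.

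The polynomial is built from a single HJB equation of bounded dimension. It satisfies the full equation, with a small viscosity that is correlated across coordinates, to a prescribed accuracy at every point. With the corresponding small noise, its feedback is nearly optimal from every state. For a small discount, all its local minimizers nearly minimize the objective. Under a growth condition and for a large enough gain, controlled CBO with this noise reaches a prescribed accuracy at an exponential rate independent of the dimension and of the number of particles. Two lower bounds show that neither the correlation of the viscosity nor the structural assumption can be dropped.
\end{abstract}

\noindent\textbf{Key words.} global optimization, Hamilton--Jacobi--Bellman PDEs, polynomial feedback, curse of dimensionality, consensus-based optimization

\smallskip
\noindent\textbf{MSC codes.} 49L20, 49N35, 41A63, 65K10, 90C26

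\section{Introduction}

We consider the problem
\[
\min_{x\in\Omega}f(x),\qquad \Omega=[0,1]^d,
\]
where $f$ is continuous and non-convex and $d$ is large. Consensus-based optimization \cite{PTTM,FKR} moves $N$ randomly perturbed particles $X^1_t,\dots,X^N_t$ towards the weighted mean
\begin{equation}\label{eq:v}
v_t=\frac{\sum_i X^i_t\,e^{-\alpha f(X^i_t)}}{\sum_i e^{-\alpha f(X^i_t)}},\qquad \alpha>0 .
\end{equation}
Huang, Herty, Kalise and Kantas \cite{HHKK} added to this dynamics a feedback obtained from an HJB equation. They approximate the value function in the hyperbolic cross
\[
\mathrm{HC}_J=\operatorname{span}\Big\{\prod_{j}x_j^{r_j}:\ \prod_j(r_j+1)\le J+1\Big\},
\]
and observe that the same small levels $J$ work on their benchmarks from $d=2$ to $d=30$. They leave open the convergence rate of the resulting \emph{controlled CBO}, and they identify the cost of the HJB solver as the obstacle to higher dimensions. Both issues lead to the question studied here: can a polynomial whose degree does not grow with $d$ provide a globally valid feedback for a non-convex objective?

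\subsection*{Global optimization through optimal feedback}

To compare different dimensions we use the normalized quantities
\[
\langle v,w\rangle=\frac{v\cdot w}{d},\qquad \|v\|^2=\langle v,v\rangle,\qquad \nabla=d\,D,
\]
where $D$ is the Euclidean gradient. Thus $\nabla$ is the gradient for $\langle\cdot,\cdot\rangle$, and $\Omega$ has diameter one. The symbols $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ denote the usual unnormalized norms. For $\mu,\epsilon>0$ the value function is
\begin{equation}\label{eq:V}
V(x)=\inf\Big\{\int_0^\infty e^{-\mu t}\Big(f(y)+\frac\epsilon2\|u\|^2\Big)dt:\ \dot y=u,\ y(0)=x,\ y(t)\in\Omega\Big\}.
\end{equation}
Its HJB equation and optimal feedback are
\begin{equation}\label{eq:HJB}
\mu V+\frac1{2\epsilon}\|\nabla V\|^2=f,\qquad u^*=-\frac1\epsilon\nabla V .
\end{equation}
The pair $(d\cdot f,\,d\cdot V)$ satisfies the equation of \cite{HHKK}, with the same feedback.

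The difficulty is that $V$ has kinks where several trajectories are optimal. A polynomial that is uniformly close to $V$ may have a useless gradient near a kink, or even a local minimum that traps the particles. To obtain a feedback with guarantees, we control the residual of the equation as well.

Convergence of optimal and quasi-optimal trajectories to global minimizers is studied in \cite{BK,HKK}, where those trajectories are taken as given. Polynomial feedbacks are computed in \cite{KK,AKK}. Smooth near-optimal feedbacks for non-smooth value functions are constructed in \cite{KV}, in a fixed dimension. High-dimensional guarantees are known for neural approximations of certain uniformly parabolic equations \cite{GH} and for distributed controls in convex problems \cite{JL}. For symmetric problems, there are approximation theorems for functions \cite{BDOT} and convergence rates for optimal values \cite{CDJS,Mun}. Optimal values of discrete problems can be approximated on dense and on planar-like instances \cite{FK,RWZ}, and the sharp sample size in the dense case was found recently \cite{BeK,BW}. We know of no earlier dimension-independent bound on the degree of a near-optimal polynomial feedback for a value function with kinks.

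\subsection*{Main contributions}

\begin{enumerate}
\item For objectives close to block-symmetric Lipschitz functions, we construct a polynomial $P$ that is uniformly close to $V$ and satisfies a slightly viscous version of \eqref{eq:HJB} up to an error $\delta$ at every point (Theorem~\ref{thm:main}). Its degree is independent of $d$. It is obtained from one equation whose dimension is bounded independently of $d$, and it is evaluated in $O(d)$ operations. Every discount $\mu>0$ is allowed.
\item With the noise associated with the viscosity, the feedback $-\nabla P/\epsilon$ is nearly optimal from every state. Without noise, and for small $\mu$ and $\delta$, it steers almost every state to a near-minimizer of $f$ (Corollary~\ref{cor:loop}).
\item For controlled CBO with this feedback and noise, we prove error bounds that are independent of $d$, $N$, $\alpha$ and the initial ensemble. Under a growth condition, a small discount and a large gain, the error decays exponentially to a level $O(\delta)$ (Theorem~\ref{thm:cbo}).
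\item With the Laplacian alone as viscosity, the degree may have to grow with $d$, even for a fully symmetric quadratic. Without the structural assumption, the level $J$ may have to grow exponentially, even for a sparse quartic (Proposition~\ref{prop:lower}).
\end{enumerate}

Two ideas come from mean-field control and games. Averaging a finite-particle value function over samples gives an approximate subsolution, by Jensen's inequality \cite{CDJS}. Noise shared by all agents can restore uniqueness and regularity \cite{Del,CD}. Our main step is to show that an explicit, arbitrarily small common noise makes this Jensen inequality almost an equality, uniformly in the state and in the dimension.

Section~\ref{sec:hjb} presents the construction and Section~\ref{sec:cbo} applies it to controlled CBO. Section~\ref{sec:ex} gives examples and lower bounds. The proofs are in the appendices.

\section{Polynomial approximation of the HJB PDE}\label{sec:hjb}

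\begin{definition}
Let $m,M\in\mathbb N$ and $L\ge1$. A function $g:\Omega\to\R$ belongs to $\cS(m,M,L)$ if
\begin{equation}\label{eq:Lip}
|g(x)-g(x')|\le \frac Ld\,|x-x'|_1\qquad(x,x'\in\Omega)
\end{equation}
and $g$ is \emph{block-symmetric} in the following sense. The coordinates are partitioned into ordered tuples, called \emph{cells}. The cells are partitioned into at most $M$ \emph{classes}, and all cells of class $a$ have the same length $m_a\le m$. Exchanging the contents of two cells of the same class does not change $g$.
\end{definition}

\begin{assumption}\label{ass}
We have $\mu,\epsilon>0$ and $\delta\in(0,1]$. The objective $f$ is continuous, and $\sup_\Omega|f-g|\le\delta/3$ for some $g\in\cS(m,M,L)$. The viscosity $\nu$ is any number with $0<\nu\le\min\{1,\mu\delta^2/(36L^2)\}$.
\end{assumption}

The objective itself need not have any symmetry; see Proposition~\ref{prop:examples}. The \emph{even extension} of a function on a unit cube is the extension that is even and $2$-periodic in each variable. A polynomial $P$ satisfies the \emph{Neumann condition} if $\partial_jP=0$ whenever $x_j\in\{0,1\}$. Its even extension is then of class $C^2$.

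\subsection*{A correlated viscosity}

Fix a frequency $p\in\mathbb N$. For a class $a$, a position $c\le m_a$ and $k\in\{0,\dots,p\}^{m_a}$ with $k_c\ge1$, consider the map
\[
\xi\longmapsto e_c\,\sin(\pi k_c\xi_c)\prod_{c'\ne c}\cos(\pi k_{c'}\xi_{c'}),\qquad \xi\in\R^{m_a},
\]
where $e_c$ is the $c$th unit vector. Applying this map to every cell of class $a$, and putting zero in the other cells, defines a vector field $b$ on $\R^d$. Let $\mathcal B$ be the set of these fields, and define
\begin{equation}\label{eq:A}
\A\phi=\nu\,\Delta\phi+\nu_c\sum_{b\in\mathcal B}b^\top D^2\phi\;b,\qquad
\nu_c=\frac{\min\{\nu,\mu\}}{3000\,m^3(p+1)^{m+4}},
\end{equation}
where $\Delta=\sum_j\partial_j^2$. This is the generator of the It\^o noise
\[
d\mathcal N_t(x)=\sqrt{2\nu}\,dB_t+\sqrt{2\nu_c}\sum_{b\in\mathcal B}b(x)\,dW^b_t ,
\]
with independent Brownian motions $B$ in $\R^d$ and $W^b$ in $\R$. Since $\nu_c(p+1)^m\le\nu$, each coordinate of the noise has quadratic variation at most $4\nu t$.

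The field $b$ in a cell depends on that cell only. Hence $\A$ maps functions of a given set of cells to functions of those cells. We use the same symbol $\A$ for any number of cells.

\subsection*{Lifting a low-dimensional solution}

\begin{algorithm}\label{alg}
The parameters are integers $p$, $Q\ge2mM$ and $r$, and a tolerance $\zeta>0$. Let $\ell_a$ be the number of cells of class $a$.
\begin{enumerate}
\item \emph{Reduce.} Set
\[
R=\lceil d/Q\rceil,\qquad n_a=\lfloor \ell_a/R\rfloor,\qquad q=\sum_am_an_a,\qquad \varrho=d/R,
\]
so that $1\le q\le\varrho\le Q$. Retain $Rn_a$ cells of class $a$. A point $z\in[0,1]^q$ consists of $n_a$ cells of each class $a$. Let $g_R(z)$ be the value of $g$ when each cell of $z$ is copied into $R$ retained cells of its class and the other coordinates are set to zero. Extend $g_R$ evenly.
\item \emph{Regularize.} With $\tau=\delta/(12L^2)$, form the function $z\mapsto\min_v\{g_R(z+v)+|v|^2/(2\tau\varrho)\}$. Convolve it with the centered Gaussian of covariance $(\delta/(24L))^2I$, and call the result $\tilde g$.
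\item \emph{Solve.} Let $U$ be the $2$-periodic solution of
\begin{equation}\label{eq:red}
\mu U+\frac{\varrho}{2\epsilon}|DU|^2-\A U=\tilde g\qquad\text{in }\R^q .
\end{equation}
Choose a polynomial $\Pi$ of degree at most $r$ in each variable, satisfying the Neumann condition, such that all partial derivatives of $\Pi-U$ of orders $0,1,2$ are bounded by $\zeta$ on $[0,1]^q$.
\item \emph{Average.} Return $P(x)=\E\,\Pi(x_S)$. Here $S$ lists $n_a$ retained cells of each class $a$, drawn uniformly without replacement and independently for different classes.
\end{enumerate}
\end{algorithm}

Put $\Gamma=M+L+\mu+\mu^{-1}+\epsilon^{-1}+\delta^{-1}+\nu^{-1}$. We call a quantity \emph{polynomially bounded} if it is at most $\Gamma^{C}$ with $C$ depending only on $m$. Such a bound does not involve $d$.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, there are polynomially bounded $p,Q,r,\zeta^{-1}$, depending only on $m,M,L,\mu,\epsilon,\delta,\nu$, for which Algorithm~\ref{alg} is well defined and its output has the following properties.
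\begin{enumerate}
\item[(i)] $P$ has total degree at most $rQ$, belongs to $\mathrm{HC}_J$ with $J+1=(r+1)^Q$, and satisfies the Neumann condition. Both $P$ and $\nabla P$ can be evaluated in $O(d)$ arithmetic operations.
\item[(ii)] At every point of $\Omega$,
\begin{equation}\label{eq:res}
\Big|\mu P+\frac1{2\epsilon}\|\nabla P\|^2-\A P-f\Big|\le\delta
\qquad\text{and}\qquad \mu|P-V|\le\delta .
\end{equation}
\item[(iii)] $D^2P\preceq (K/d)I$ on $\Omega$, where $K=1+2(K_0+\sqrt m\,L)/\mu$ and $K_0=12L^2/\delta$. One may also take any smaller $K_0\ge0$ for which the even extension of $g$ satisfies $D^2g\preceq(K_0/d)I$ in the sense of distributions.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

From now on we write
\[
u_P=-\frac1\epsilon\nabla P,\qquad \eta_*=\mu\sqrt{2\epsilon\,\osc f}+2\delta,\qquad \osc f=\max_\Omega f-\min_\Omega f .
\]
The number $\eta_*$ can be made small by the choice of $\mu$ and $\delta$. In stochastic equations, $dk_t$ denotes normal reflection at $\partial\Omega$.

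\begin{corollary}\label{cor:loop}
Let $P$ be given by Theorem~\ref{thm:main}.
\begin{enumerate}
\item[(a)] For every $x\in\Omega$, the solution of $dY_t=u_P(Y_t)\,dt+d\mathcal N_t(Y_t)+dk_t$ with $Y_0=x$ satisfies
\[
\E\int_0^\infty e^{-\mu t}\Big(f(Y_t)+\frac\epsilon2\|u_P(Y_t)\|^2\Big)dt\le V(x)+\frac{2\delta}\mu .
\]
\item[(b)] If $x\in\Omega$, $DP(x)=0$ and $D^2P(x)\succeq0$, then $f(x)\le\min f+\eta_*$. This applies to every local minimizer of $P$ on $\Omega$.
\item[(c)] For Lebesgue-almost every initial state in $\Omega$, the solution of $\dot y=u_P(y)$ converges to a point at which $f\le\min f+\eta_*$.
\end{enumerate}
\end{corollary}
\begin{proof}See Appendix~\ref{app:loop}.\end{proof}

\section{Convergence of controlled CBO}\label{sec:cbo}

For $\lambda,\sigma\ge0$ and a gain $\beta>0$, consider the particle system
\begin{equation}\label{eq:cbo}
\begin{split}
dX^i_t={}&\big[-\lambda(X^i_t-v_t)+\beta u_P(X^i_t)\big]dt+\sigma\operatorname{Diag}(X^i_t-v_t)\,dW^i_t\\
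&+\sqrt\beta\,d\mathcal N^i_t(X^i_t)+dk^i_t ,\qquad i=1,\dots,N,
\end{split}
\end{equation}
where $v_t$ is given by \eqref{eq:v} and all Brownian motions are independent. The first line is the controlled CBO of \cite{HHKK}, without its Heaviside switches. The second line adds the noise of Section~\ref{sec:hjb} and keeps the particles in $\Omega$. If $f$ is Lipschitz, the system has a unique strong solution \cite{Tan}. The estimates below hold for every solution.

\begin{theorem}\label{thm:cbo}
Let $P$ and $K$ be given by Theorem~\ref{thm:main}, and put
\[
\chi=\frac{\epsilon\lambda^2}{2\beta^2}+\frac{\sigma^2K}{2\beta}.
\]
Let $N\ge1$, $\alpha>0$ and the initial ensemble in $\Omega^N$ be arbitrary.
\begin{enumerate}
\item[(a)] For every particle and every $T>0$,
\[
\frac1T\int_0^T\E f(X^i_t)\,dt\le\min f+\Big(1+\frac1{\mu\beta T}\Big)\eta_*+\chi .
\]
\item[(b)] Suppose that for some $x^*\in\Omega$, $c_1,c_2>0$ and $\theta\in(0,2]$,
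\begin{equation}\label{eq:growth}
c_1\|x-x^*\|^\theta\le f(x)-\min f\le c_2\|x-x^*\|^\theta\qquad(x\in\Omega).
\end{equation}
Let $\gamma=c_1/\sqrt{2\epsilon c_2}$, and let $c_0>0$ solve $\mu c_0+2c_0^2/\epsilon=c_1$. If $\mu\le\gamma/4$ and $\chi\le c_1/8$, then for all $t\ge0$,
\[
\E\,\frac1N\sum_{i=1}^N\|X^i_t-x^*\|^2\le\frac1{c_0}\Big(\sqrt{2\epsilon c_2}\;e^{-\beta\gamma t/4}+\frac{4\delta}\mu\Big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:loop}.\end{proof}

The left side in (b) is the expected squared Wasserstein error reported in \cite{HHKK}, divided by $d$. The condition $\chi\le c_1/8$ is a lower bound on the gain that does not involve $d$, $N$ or $\alpha$. It may depend on $\delta$ through $K$.

\section{Benchmark problems and lower bounds}\label{sec:ex}

\subsection{Objectives covered by the theory}

Every term in the following objectives may be a different function.

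\begin{proposition}\label{prop:examples}
Fix $k,I\in\mathbb N$, $B\ge1$ and a continuous $F:\R^I\to\R$. Let $E$ be the edge set of a graph on $\{1,\dots,d\}$ with degrees at most $B$, which is planar or a subgraph of the lattice $\mathbb Z^k$. Let $f=F(Z_1,\dots,Z_I)$, where each argument has the form
\[
Z(x)=\frac1{d^k}\sum_{\mathbf j\in\{1,\dots,d\}^k}w_{\mathbf j}(x_{j_1},\dots,x_{j_k})+\frac1d\sum_{\{i,j\}\in E,\ i<j}w'_{ij}(x_i,x_j),
\]
and all $w_{\mathbf j}$, $w'_{ij}$ are $B$-Lipschitz and bounded by $B$. For every $\delta\in(0,1]$ there are $m,M,L$, depending only on $\delta,k,I,B,F$, such that $f$ is within $\delta/3$ of a function in $\cS(m,M,L)$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:ex}.\end{proof}

After rescaling a box of fixed side length to $\Omega$, this covers the Ackley function, and the Rastrigin and Rosenbrock functions divided by $d$. In general $m$ and $M$ grow quickly as $\delta\to0$.

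For the two benchmarks of \cite{HHKK}, with the minimizer shifted to any point of the box, the parameters are better. Round the coordinates of the shift to a grid of width proportional to $\delta$. For Ackley, also add a small multiple of $\delta^2$ under the square root. This gives $m=1$ and $M,L=O(1/\delta)$. With the largest admissible $\nu$, the degree of $P$ is then polynomial in $1/\delta$, uniformly in $d$. Condition \eqref{eq:growth} holds with dimension-independent constants, with $\theta=2$ for Rastrigin and $\theta=1$ for Ackley.

\subsection{Limits of polynomial approximation}

\begin{proposition}\label{prop:lower}
Let $\mu=1/2$ and $\epsilon=1$.
\begin{enumerate}
\item[(a)] Let $f(x)=1-\big(d^{-1}\sum_j(2x_j-1)\big)^2$, which belongs to $\cS(1,1,4)$. Suppose that a polynomial satisfies the Neumann condition and \eqref{eq:res} with $\delta=10^{-3}$ and with $\A$ replaced by $\nu\Delta$, for some $\nu\in(0,1]$. Then its total degree is at least $d^{1/8}/7$.
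\item[(b)] There are $L,c>0$ such that, for infinitely many $d$, some quartic polynomial $f$ has the following properties. It satisfies \eqref{eq:Lip}, each variable occurs in a bounded number of its monomials, and $\sup_\Omega|P-V|\ge c$ for every $P\in\mathrm{HC}_J$ with $J+1\le2^{cd}$.
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix~\ref{app:ex}.\end{proof}

Part (a) explains the form of $\A$. Independent noise moves an average of $d$ coordinates only by $O(d^{-1/2})$, so it barely smooths a kink in that average. The correlated noise moves the average by an amount independent of $d$.

\section{Conclusions}

For nearly block-symmetric objectives, the HJB equation of global optimization has polynomial approximate solutions of dimension-independent degree. Their gradients are useful feedbacks on the whole box, even when the value function has kinks. This yields a convergence rate for a slightly perturbed controlled CBO with any finite number of particles.

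The results have several limitations. Our degree bounds are far above the degrees used in practice, and the algorithm takes $g$ and its cells as input. We do not analyze the Galerkin iteration of \cite{HHKK}. In Theorem~\ref{thm:cbo} the convergence is driven by the feedback, and we do not show that the consensus terms improve it. Finally, a single near-minimizer could be found by minimizing $g_R$ directly; what the theory adds is a polynomial feedback valid at every state.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

On $\R^q$ we use $\langle v,w\rangle=v\cdot w/\varrho$, its norm $\|\cdot\|$, and $\nabla=\varrho D$. The quadratic term of \eqref{eq:red} is then $\|\nabla U\|^2/(2\epsilon)$. Since $q\le\varrho$, we have $\varrho^{-1}|v|_1\le\|v\|\le|v|_\infty$.

We use Jackson kernels \cite[Chapter 7]{DL}. For every $n\ge1$ there is an even nonnegative $2$-periodic trigonometric polynomial of degree at most $n$, with integral one on $[-1,1]$ and first absolute moment at most $C_J/n$. The constant $C_J$ is absolute.

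The proof has three parts. Part A studies the reduced equation, Part B averages its solution, and Part C passes to polynomials.

\subsection{Part A: the reduced equation}

By \eqref{eq:Lip}, $|\partial_jg_R|\le L/\varrho$ almost everywhere, so $g_R$ is $L$-Lipschitz for $\|\cdot\|$. Both operations in Step 2 preserve this derivative bound, the symmetries, and upper bounds on the Hessian. Each changes the function by at most $\delta/24$, and the first produces the Hessian bound $(\tau\varrho)^{-1}I$. Hence, for either choice of $K_0$,
\begin{equation}\label{eq:gt}
|\tilde g-g_R|\le\frac\delta{12},\qquad|\partial_j\tilde g|\le\frac L\varrho,\qquad \osc\tilde g\le L,\qquad D^2\tilde g\preceq\frac{K_0}\varrho I .
\end{equation}
Define
\[
L_1=\frac{2\sqrt m\,L}\mu,\qquad K_1=K-1,\qquad L_2=L+2\nu K_1,\qquad L_3=K_1+\frac{L_2}\nu .
\]
These constants are polynomially bounded and do not depend on $p$ or $Q$.

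\begin{lemma}\label{lem:apriori}
Equation \eqref{eq:red} has a unique smooth periodic solution. It is even in each variable and invariant under permutations of cells within a class. Moreover $|\nabla U|_\infty\le L_1$, the matrix $H=K_1I-\varrho D^2U$ is positive semidefinite, and
\begin{equation}\label{eq:trace}
\frac\nu\varrho\tr H+\nu_c\sum_{b\in\mathcal B}\langle Hb,b\rangle\le L_2,\qquad|\Delta U|\le L_3 .
\end{equation}
\end{lemma}

\begin{proof}
Consider $dZ_t=u_t\,dt+d\mathcal N_t(Z_t)$ with $Z_0=z$, where $u$ is progressively measurable and $|u_t|_\infty\le L_1/\epsilon+1$. Let $U(z)$ be the infimum over $u$ of
\[
\mathcal J(z,u)=\E\int_0^\infty e^{-\mu t}\Big(\tilde g(Z_t)+\frac\epsilon2\|u_t\|^2\Big)dt .
\]
The Bellman equation of this problem is semilinear and uniformly elliptic, with a Lipschitz Hamiltonian. By classical theory \cite{FS,GT}, $U$ is a periodic $C^2$ solution of it.

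Fix the process $u$. Each cell $\xi_t$ of $Z_t$ solves its own equation. Let $\xi'_t$ and $\xi''_t$ be its first two derivatives with respect to $\xi_0$ in a direction $e$. Then $\xi'_0=e$, $\xi''_0=0$, and
\[
d\xi'=\sqrt{2\nu_c}\sum_bDb\,\xi'\,dW^b,\qquad
d\xi''=\sqrt{2\nu_c}\sum_b\big(Db\,\xi''+D^2b[\xi',\xi']\big)dW^b .
\]
The sums run over the at most $m(p+1)^m$ fields of the class of the cell. They satisfy $|Db|\le\pi p\sqrt m$ and $|D^2b|\le\pi^2p^2m$. By \eqref{eq:A},
\[
A:=2\nu_c\sum_b\big(\sup|Db|^2+\sup|D^2b|^2\big)\le\mu/7 .
\]
It\^o's formula gives $\frac d{dt}\E|\xi'|^4\le6A\,\E|\xi'|^4$ and $\frac d{dt}\E|\xi''|^2\le A\,\E(|\xi''|^2+|\xi'|^4)$. Therefore
\[
\E\big(|\xi_t'|^4+|\xi_t''|^2\big)\le e^{\mu t}|e|^4 .
\]
The gradient of $\tilde g$ with respect to one cell has length at most $\sqrt m\,L/\varrho$. By the chain rule and \eqref{eq:gt},
\[
|\partial_{z_j}\E\tilde g(Z_t)|\le\frac{\sqrt m\,L}\varrho e^{\mu t/2},\qquad
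D^2_z\,\E\tilde g(Z_t)\preceq\frac{K_0+\sqrt m\,L}\varrho e^{\mu t/2}I .
\]
We integrate in time and take the infimum over $u$, which preserves Lipschitz and semiconcavity bounds. This gives $|\nabla U|_\infty\le L_1$ and $H\succeq0$.

The constraint on $u$ is thus inactive in the Bellman equation, so $U$ solves \eqref{eq:red}. It is smooth by elliptic regularity. The maximum principle gives uniqueness and $\mu U\ge\min\tilde g$. The equation is invariant under the stated symmetries, hence so is $U$.

Finally, \eqref{eq:red} and \eqref{eq:gt} give $\A U\ge-L$, while by the definition of $H$,
\[
\A U\le2\nu K_1-\frac\nu\varrho\tr H-\nu_c\sum_b\langle Hb,b\rangle .
\]
This proves the first bound in \eqref{eq:trace}. The second follows from $\Delta U=(K_1q-\tr H)/\varrho$.
\end{proof}

The next lemma shows that at each point the gradient is close to a combination of the noise fields. It relies on the independent part of the viscosity.

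\begin{lemma}\label{lem:field}
For $\eta\in(0,1]$ with $\eta^{-1}$ polynomially bounded, there are polynomially bounded $p$ and $\Lambda$, independent of $Q$, with the following property. For every $z\in\R^q$ there is a field $T=\sum_{b\in\mathcal B}c_b\,b$ such that
\[
\|\nabla U(z)-T(z)\|^2\le\eta,\qquad \sum_bc_b^2\le 2^mmML_1^2,
\]
$|T|_\infty\le L_1$ on $\R^q$, and $T$ is $\Lambda$-Lipschitz on $\R^q$.
\end{lemma}

\begin{proof}
Let $s>0$, and let $U_s$ be the convolution of $U$ with the centered Gaussian of covariance $s^2I$. It has the symmetries of $U$. The heat equation and \eqref{eq:trace} give
\begin{equation}\label{eq:heat}
|U_s-U|\le L_3s^2/2 .
\end{equation}
Each component of $\nabla U_s$ is the Gaussian convolution of a function bounded by $L_1$. It is therefore bounded by $L_1$ and $(L_1/s)$-Lipschitz for the Euclidean norm.

Consider families of $2$-periodic maps $G_a:\R^{m_a}\to\R^{m_a}$ that commute with sign changes of the coordinates, and whose components are bounded by $L_1$ and $(2L_1/s)$-Lipschitz. Applying $G_a$ to every cell of class $a$ defines a field $G$ on $\R^q$. The set $\mathcal G$ of these fields is convex and compact. Its members are $\Lambda$-Lipschitz with $\Lambda=2\sqrt m\,L_1/s$.

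\emph{Step 1: for every $z$ there is $G\in\mathcal G$ with $\nabla U_s(z)=G(z)$.}
Let $z_i$ be the cells of class $a$, and let $\nabla_iU_s$ be the corresponding blocks of the gradient. For diagonal sign matrices $\Sigma$ and integer vectors $k$, prescribe
\[
G_a(\Sigma z_i+2k)=\Sigma\,\nabla_iU_s(z).
\]
Take two such points $\xi=\Sigma z_i+2k$ and $\hat\xi=\hat\Sigma z_j+2\hat k$. If $i=j$, the prescribed values are those of $\nabla_iU_s$ at the two configurations obtained from $z$ by putting $\xi$ or $\hat\xi$ in cell $i$. If $i\ne j$, they are those of $\nabla_iU_s$ at the configurations obtained by putting $(\xi,\hat\xi)$ or $(\hat\xi,\xi)$ in the cells $(i,j)$. Both statements follow from the symmetries of $U_s$.

In either case the two configurations are at Euclidean distance at most $\sqrt2\,|\xi-\hat\xi|$. So the prescription is consistent, and its components are $(2L_1/s)$-Lipschitz. Extend each component to the torus with the same Lipschitz constant, and truncate it at $\pm L_1$. Then average the maps $\xi\mapsto\Sigma G_a(\Sigma\xi)$ over $\Sigma$. This keeps the prescribed values and proves Step 1.

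\emph{Step 2: $\nabla U(z)$ is close to the set $\{G(z):G\in\mathcal G\}$.}
Let $G^*(z)$ be the projection of $\nabla U(z)$ onto this convex set, and put $e=G^*(z)-\nabla U(z)$. Then
\[
\langle G(z),e\rangle\ge\langle\nabla U(z),e\rangle+\|e\|^2\qquad(G\in\mathcal G).
\]
For $t\ge0$, Step 1 gives $G_t\in\mathcal G$ with $\nabla U_s(z+te)=G_t(z+te)$. Hence
\[
\frac d{dt}U_s(z+te)\ge\langle G_t(z),e\rangle-\Lambda t\|e\|^2\ge\langle\nabla U(z),e\rangle+(1-\Lambda t)\|e\|^2 .
\]
On the other hand, $H\succeq0$ gives
\[
U(z+te)-U(z)\le t\langle\nabla U(z),e\rangle+\tfrac12K_1t^2\|e\|^2 .
\]
Integrate the first inequality, subtract the second, and use \eqref{eq:heat}. We obtain
\[
\big(t-\tfrac12(\Lambda+K_1)t^2\big)\|e\|^2\le L_3s^2 .
\]
The choice $t=1/(\Lambda+K_1)$ yields $\|e\|^2\le2L_3(2\sqrt m\,L_1s+K_1s^2)$. Fix $s$, with $s^{-1}$ polynomially bounded, so that this is at most $\eta/4$. This choice does not depend on $p$ or $Q$.

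\emph{Step 3: truncation in frequency.}
Convolve each $G^*_a$ with the tensor product of Jackson kernels of degree $p$, and call the resulting field $T$. Then $T\in\mathcal G$ and $|T-G^*|_\infty\le2mC_JL_1/(sp)$. For a polynomially bounded $p$ this is at most $\sqrt\eta/2$.

The $c$th component of $T_a$ is odd in $\xi_c$ and even in the other variables, so $T$ is a linear combination of the fields in $\mathcal B$. The trigonometric products that define these fields have mean square at least $2^{-m}$. Parseval's identity, applied to each of the at most $mM$ components, gives the bound on the coefficients.
\end{proof}

From now on $\eta=\min\{1,\epsilon\delta/12\}$, and $p$ is given by Lemma~\ref{lem:field}. In particular $\nu_c^{-1}$ is polynomially bounded. The correlated part of the viscosity now gives a modulus of continuity that does not depend on the dimension.

\begin{lemma}\label{lem:holder}
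Let $T$ be any field provided by Lemma~\ref{lem:field}, and put
\[
\Theta_T=2\langle\nabla U,T\rangle-\|T\|^2=\|\nabla U\|^2-\|\nabla U-T\|^2 .
\]
There is a polynomially bounded $C_*$, independent of $Q$ and $T$, such that
\[
|\Theta_T(z')-\Theta_T(z)|\le C_*\,\mathsf d(z,z')^{1/4}\qquad(z,z'\in[0,1]^q).
\]
Here $\mathsf d(z,z')$ is the minimum of $\varrho^{-1}|z-z'|_1$ over permutations of the cells of $z'$ within classes.
\end{lemma}

\begin{proof}
The function $\Theta_T$ is invariant under these permutations. We may thus assume that $v=z'-z$ satisfies $\varrho^{-1}|v|_1=\mathsf d(z,z')$. Then $\|v\|^2\le\mathsf d(z,z')\le1$. Along the segment $z+tv$,
\[
\frac d{dt}\Theta_T=2K_1\langle v,T\rangle-2\langle Hv,T\rangle+2\langle\nabla U-T,DT\,v\rangle .
\]
The first and third terms are together at most $(2K_1+4\Lambda)L_1\|v\|$ in absolute value.

For the second term we use $\langle Hv,T\rangle^2\le\langle Hv,v\rangle\langle HT,T\rangle$. By the Cauchy--Schwarz inequality and \eqref{eq:trace},
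\[
\langle HT,T\rangle\le\Big(\sum_bc_b^2\Big)\sum_b\langle Hb,b\rangle\le\frac{2^mmML_1^2L_2}{\nu_c}
\]
at every point. Moreover,
\[
\int_0^1\langle Hv,v\rangle\,dt=K_1\|v\|^2-\langle\nabla U(z')-\nabla U(z),v\rangle\le(K_1+2L_1)\|v\| .
\]
Integration over $t\in[0,1]$ gives $|\Theta_T(z')-\Theta_T(z)|\le C_*\|v\|^{1/2}$.
\end{proof}

\subsection{Part B: averaging over samples}

\begin{lemma}\label{lem:match}
Let $1/h\in\mathbb N$ and $\omega=h+(2mMh^{-m}/Q)^{1/2}+mM/Q$. If $S$ and $S'$ are independent samples, then for every $x\in\Omega$,
\[
\E\,\mathsf d(x_S,x_{S'})\le\omega,\qquad \E\,|g_R(x_S)-g(x)|\le L\omega .
\]
\end{lemma}

\begin{proof}
Both quantities vanish if $R=1$. Otherwise $d>Q$ and $\varrho\ge Q/2$.

For a class with $n_a\ge1$, divide $[0,1]^{m_a}$ into boxes of side $h$. Let $\pi_B$ and $\hat\pi_B$ be the fractions of retained and of sampled cells whose content lies in the box $B$. The variance of $\hat\pi_B$ is at most $\pi_B/n_a$, so
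\[
\E\sum_B|\hat\pi_B-\pi_B|\le(h^{-m}/n_a)^{1/2}.
\]
Two lists of equal length with box frequencies $\pi,\pi'$ can be paired so that all but a fraction $\frac12\sum_B|\pi_B-\pi'_B|$ of the pairs share a box. Consequently,
\[
\E\,\mathsf d(x_S,x_{S'})\le\frac1\varrho\sum_{a:\,n_a\ge1}m_an_a\Big(h+\sqrt{h^{-m}/n_a}\Big)\le h+\sqrt{mMh^{-m}/\varrho}.
\]
The same bound holds for the expected $d^{-1}|\cdot|_1$ distance between the retained cells of $x$ and $R$ copies of $x_S$, after pairing. At most $mM(R-1)\le mMd/Q$ coordinates are not retained. The second claim now follows from \eqref{eq:Lip} and the symmetry of $g$.
\end{proof}

Choose polynomially bounded $1/h$, and then $Q\ge2mM$, such that $L\omega\le\delta/12$ and $C_*\omega^{1/4}\le\eta$.

\begin{lemma}\label{lem:avg}
The function $\bar U(x)=\E\,U(x_S)$ satisfies, on $\Omega$,
\[
\Big|\mu\bar U+\frac1{2\epsilon}\|\nabla\bar U\|^2-\A\bar U-g\Big|\le\frac\delta4,\qquad|\nabla\bar U|_\infty\le L_1,\qquad D^2\bar U\preceq\frac{K_1}dI .
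\]
\end{lemma}

\begin{proof}
Each retained coordinate is sampled with probability $1/R=\varrho/d$. So the corresponding component of $\nabla\bar U$ is the conditional mean of the matching component of $\nabla U(x_S)$, given that the coordinate is sampled. The other components vanish. This gives the gradient bound. Similarly, $v^\top D^2\bar U\,v\le(K_1/\varrho)\E|v_S|^2\le(K_1/d)|v|^2$.

Since $\A\bar U(x)=\E(\A U)(x_S)$, averaging \eqref{eq:red} gives
\begin{equation}\label{eq:gap}
\mu\bar U+\frac1{2\epsilon}\|\nabla\bar U\|^2-\A\bar U=\E\tilde g(x_S)-\frac{\mathcal D}{2\epsilon},
\qquad\mathcal D=\E\|\nabla U(x_S)\|^2-\|\nabla\bar U(x)\|^2 .
\end{equation}
By Jensen's inequality, $\mathcal D\ge0$.

To bound $\mathcal D$ from above, fix $S$, and let $T$ be the field of Lemma~\ref{lem:field} for the point $x_S$. Let $\hat T\in\R^d$ be obtained by applying the maps $T_a$ to all retained cells of $x$, with zeros elsewhere. For an independent sample $S'$ we have $\hat T_{S'}=T(x_{S'})$. Therefore
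\[
\langle\nabla\bar U(x),\hat T\rangle=\E_{S'}\langle\nabla U(x_{S'}),T(x_{S'})\rangle,\qquad\|\hat T\|^2=\E_{S'}\|T(x_{S'})\|^2 .
\]
Using Lemmas~\ref{lem:holder} and~\ref{lem:field}, we find
\begin{align*}
\|\nabla\bar U(x)\|^2&\ge2\langle\nabla\bar U(x),\hat T\rangle-\|\hat T\|^2=\E_{S'}\Theta_T(x_{S'})\\
&\ge\|\nabla U(x_S)\|^2-\eta-C_*\E_{S'}\mathsf d(x_S,x_{S'})^{1/4}.
\end{align*}
Averaging over $S$ and applying Lemma~\ref{lem:match} gives $\mathcal D\le\eta+C_*\omega^{1/4}\le\epsilon\delta/6$. Also $|\E\tilde g(x_S)-g(x)|\le\delta/6$, by \eqref{eq:gt} and Lemma~\ref{lem:match}. We insert both bounds in \eqref{eq:gap}.
\end{proof}

\subsection{Part C: passage to polynomials}

\begin{lemma}\label{lem:poly}
If $\zeta^{-1}$ is polynomially bounded, the polynomial $\Pi$ in Step 3 of Algorithm~\ref{alg} exists with a polynomially bounded $r$.
\end{lemma}

\begin{proof}
Let $N_j$ be the Euclidean norm of the tensor $D^jU$, and let $B_1,B_2$ denote polynomially bounded constants. Recall that $1\le q\le\varrho\le Q$. By Lemma~\ref{lem:apriori}, $N_1$ and $N_2$ are polynomially bounded. So are the derivatives of orders one to three of $\tilde g$ and of the coefficients of $\A$.

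Put $\mathcal L=\A-(\varrho/\epsilon)DU\cdot D$. Differentiating \eqref{eq:red} two and three times gives
\[
|\mathcal LD^2U|\le B_1(1+N_3),\qquad|\mathcal LD^3U|\le B_1(1+N_3+N_4).
\]
The coefficient matrix of $\A$ is at least $\nu I$. By Young's inequality,
\begin{align*}
\mathcal LN_2^2&\ge2\nu N_3^2-2B_1N_2(1+N_3)\ge\nu N_3^2-B_2,\\
\mathcal LN_3^2&\ge2\nu N_4^2-2B_1N_3(1+N_3+N_4)\ge-B_2(1+N_3^2).
\end{align*}
Let $B_3=(B_2+1)/\nu$. At a maximum point of $N_3^2+B_3N_2^2$, these inequalities give $N_3^2\le B_2(1+B_3)$. Hence $\sup N_3$ is polynomially bounded.

Convolve $U-U(0)$ with the tensor product of Jackson kernels of degree $r_0$. For a polynomially bounded $r_0$, the derivatives of order at most two change by at most $\zeta/2$. The result is a combination of at most $(r_0+1)^q$ products $\prod_j\cos(\pi k_jz_j)$, with coefficients bounded by $2^qL_1$.

Replace each $\cos(\pi k\xi)$, $k\le r_0$, by its Taylor polynomial of degree $r$ at zero, minus the multiple of $\xi^2$ that makes the derivative vanish at $\xi=1$. The derivative also vanishes at $\xi=0$. On $[0,1]$ the error and its first two derivatives are at most $2(\pi r_0)^{r+1}/(r-1)!$. This is at most $2^{-r}$ once $r$ exceeds a fixed multiple of $r_0$. Each derivative of order at most two of the whole sum then changes by at most
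\[
(r_0+1)^q\,4^q\,qL_1(1+\pi r_0)^2\,2^{-r}.
\]
For a polynomially bounded $r$ this is at most $\zeta/2$. Adding $U(0)$ gives $\Pi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each monomial of $P$ has at most $Q$ variables, with exponents at most $r$. The Neumann condition is inherited from $\Pi$. By inclusion--exclusion over coinciding indices, the average of a monomial over distinct cells is a polynomial in the power sums $\sum_ix_i^{k}$. Here $i$ runs over the retained cells of one class, and $k$ is a multi-index with $|k|_1\le rQ$. The number of these sums and the number of terms are bounded independently of $d$. This proves (i).

The difference $P-\bar U$ is the average of $\Pi-U$. Hence
\[
|P-\bar U|\le\zeta,\quad|\nabla(P-\bar U)|_\infty\le Q\zeta,\quad|\A(P-\bar U)|\le2Q^2\zeta,\quad D^2(P-\bar U)\preceq\frac{Q^2\zeta}dI .
\]
By Lemma~\ref{lem:avg}, a polynomially bounded $\zeta^{-1}$ therefore gives (iii) and
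\[
|\mathcal R|\le\frac\delta3,\qquad\text{where}\quad\mathcal R=\mu P+\frac1{2\epsilon}\|\nabla P\|^2-\A P-g .
\]
The first inequality in \eqref{eq:res} follows.

It remains to compare $P$ with $V$. Extend $P$ and $g$ evenly, so that $|\mathcal R|\le\delta/3$ on $\R^d$. Let $V_g$ be defined by \eqref{eq:V} with $g$ in place of $f$. The constraint $y(t)\in\Omega$ can be dropped in this definition, because folding a path into $\Omega$ preserves its cost.

For a control $u$ of finite cost, let $dX_t=u_t\,dt+d\mathcal N_t(X_t)$ and $\dot y_t=u_t$, both starting at $x$. It\^o's formula gives
\begin{equation}\label{eq:ito}
P(x)=\E\int_0^\infty e^{-\mu t}\Big((g+\mathcal R)(X_t)+\frac\epsilon2\|u_t\|^2-\frac\epsilon2\|u_t-u_P(X_t)\|^2\Big)dt .
\end{equation}
We have $\E\|X_t-y_t\|^2\le4\nu t$. So replacing $g(X_t)$ by $g(y_t)$ changes the right side by at most $2L\sqrt\nu\,\mu^{-3/2}\le\delta/(3\mu)$.

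Taking the infimum over deterministic $u$ gives $P\le V_g+2\delta/(3\mu)$. Taking $u_t=u_P(X_t)$, and noting that every realization of $y$ costs at least $V_g(x)$, gives $P\ge V_g-2\delta/(3\mu)$. Since $\mu|V_g-V|\le\delta/3$, the proof is complete.
\end{proof}

\section{Proofs of Corollary~\ref{cor:loop} and Theorem~\ref{thm:cbo}}\label{app:loop}

Adding a constant $c$ to $f$ and $c/\mu$ to $P$ and $V$ preserves \eqref{eq:res}. We may thus assume $\min f=0$. Moving to a minimizer along a segment in time $T$, and resting there, costs at most $\epsilon/(2T)+T\osc f$. Hence $0\le V\le\sqrt{2\epsilon\osc f}$, and \eqref{eq:res} gives
\begin{equation}\label{eq:Pb}
\mu P+\delta\le\eta_*,\qquad\osc P\le\eta_*/\mu .
\end{equation}
By the Neumann condition, reflection terms do not contribute to It\^o's formula for $P$.

\begin{proof}[Proof of Corollary~\ref{cor:loop}]
(a) Identity \eqref{eq:ito} also holds for $Y$, with $u_t=u_P(Y_t)$. Since $|g+\mathcal R-f|\le\delta$, the cost is at most $P(x)+\delta/\mu\le V(x)+2\delta/\mu$.

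(b) At such a point $\A P\ge0$, so \eqref{eq:res} and \eqref{eq:Pb} give $f\le\mu P+\delta\le\eta_*$. A local minimizer on $\Omega$ is a local minimizer of the even extension. That extension is $C^2$, so the hypotheses hold there.

(c) The field $u_P$ is tangent to the faces of $\Omega$, so trajectories stay in $\Omega$. Bounded gradient trajectories of an analytic function converge to critical points \cite{Loj}. The time-one map of the evenly extended flow is a $C^1$ diffeomorphism of the torus. At a critical point where $D^2P$ has a negative eigenvalue, the differential of this map has an eigenvalue larger than one. For a $C^1$ diffeomorphism, the points that converge to such unstable fixed points form a null set \cite{Lee}. Hence (b) applies to the limit of almost every trajectory.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cbo}]
By It\^o's formula and Theorem~\ref{thm:main}(iii), the drift of $P(X^i_t)$ is at most
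\[
\beta\Big(\A P-\frac1\epsilon\|\nabla P\|^2\Big)+\lambda\|\nabla P\|\,\|X^i_t-v_t\|+\frac{\sigma^2K}2\|X^i_t-v_t\|^2 .
\]
By \eqref{eq:res}, the first bracket is at most $\mu P+\delta-f-\|\nabla P\|^2/(2\epsilon)$. Young's inequality then gives, for almost every $t$,
\begin{equation}\label{eq:lyap}
\frac d{dt}\E P(X^i_t)\le\beta\,\E\Big[(\mu P+\delta-f)(X^i_t)+\chi\|X^i_t-v_t\|^2\Big].
\end{equation}
Part (a) follows by integration, using \eqref{eq:Pb} and $\|X^i_t-v_t\|\le1$.

For (b), put $\rho=\|x-x^*\|\le1$. The segment from $x$ to $x^*$ gives
\[
V(x)\le\inf_{T>0}\Big(\frac{\epsilon\rho^2}{2T}+Tc_2\rho^\theta\Big)\le\sqrt{2\epsilon c_2}\,\rho^\theta\le\frac{f(x)}\gamma .
\]
An inequality of this form is also the basis of the rates in \cite{HKK}. Furthermore $f\ge c_1\rho^2$, and comparison with the unconstrained linear-quadratic problem gives $V\ge c_0\rho^2$.

The normalized weights $w_i$ in \eqref{eq:v} are a decreasing function of $f(X^i_t)$. By convexity and Chebyshev's sum inequality,
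\[
c_1\|v_t-x^*\|^2\le\sum_iw_if(X^i_t)\le\frac1N\sum_if(X^i_t).
\]
It follows that $\sum_i\|X^i_t-v_t\|^2\le(4/c_1)\sum_if(X^i_t)$. After averaging over $i$, the last term of \eqref{eq:lyap} therefore absorbs at most half of $f$. Since $\mu\le\gamma/4$, the remaining terms satisfy
\[
\mu P+\delta-\frac f2\le-\frac\gamma4V+2\delta\le-\frac\gamma4\Big(P+\frac\delta\mu\Big)+\frac{\gamma\delta}\mu .
\]
So $\mathcal E(t)=\frac1N\sum_i\E P(X^i_t)+\delta/\mu$ satisfies $\mathcal E'\le-\frac{\beta\gamma}4(\mathcal E-4\delta/\mu)$. We conclude by Gr\"onwall's inequality, using
\[
\mathcal E(0)\le\sqrt{2\epsilon c_2}+\frac{2\delta}\mu,\qquad
\mathcal E(t)\ge\frac1N\sum_i\E V(X^i_t)\ge\frac{c_0}N\sum_i\E\|X^i_t-x^*\|^2.\qedhere
\]
\end{proof}

\section{Proofs of Propositions~\ref{prop:examples} and~\ref{prop:lower}}\label{app:ex}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
Fix a small $\vartheta>0$. In this proof, ``bounded'' means bounded in terms of $\vartheta,k,I,B$.

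\emph{Dense terms.} Replace each $w_{\mathbf j}$ by its tensor Bernstein polynomial of a bounded degree $t$, with error at most $\vartheta$. The first sum in $Z$ becomes a sum of $(t+1)^k$ expressions
\[
d^{-k}\sum_{\mathbf j}A_{\mathbf j}\,\psi_1(x_{j_1})\cdots\psi_k(x_{j_k}),\qquad|A_{\mathbf j}|\le B,
\]
where the $\psi_l$ are Bernstein basis polynomials, with values in $[0,1]$.

We decompose each array $A$ as in \cite{FK}, using the inner product $(A,A')=d^{-k}\sum_{\mathbf j} A_{\mathbf j}A'_{\mathbf j}$. Put $\vartheta'=\vartheta(t+1)^{-k}$. As long as some tensor product $s$ of $k$ sign vectors has $|(A,s)|>\vartheta'$, replace $A$ by $A-(A,s)s$. Each step decreases $(A,A)$ by more than $\vartheta'^2$, so the number of steps is bounded. By multilinearity, the final remainder contributes at most $\vartheta'$ at every $x$.

Up to an error $2\vartheta$, the dense term is thus a polynomial, with boundedly many bounded coefficients, in averages $d^{-1}\sum_js_j\psi(x_j)$ with $s_j=\pm1$. Label each coordinate $j$ by the list of all its signs.

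\emph{Sparse terms.} One can delete at most $\vartheta d$ edges so that all connected components have bounded size. In $\mathbb Z^k$, cut along a randomly shifted coarse grid. For planar graphs of bounded degree this follows from the separator theorem \cite{LT}. Replace each remaining $w'_{ij}$ by the nearest element of a fixed finite $\vartheta$-net, for the uniform norm, of the admissible functions. The sparse term changes by at most $2B\vartheta$.

\emph{Cells and classes.} Take the components, listed in increasing order, as cells. Put two cells in the same class if their lengths, labels, edges and edge functions agree position by position. The number of classes is bounded. The modified functions $\tilde Z_1,\dots,\tilde Z_I$ are block-symmetric and satisfy \eqref{eq:Lip} with a bounded constant.

Finally, approximate $F$ within $\delta/6$ by a Lipschitz function $\tilde F$ on a large fixed cube. For $\vartheta$ small enough, $g=\tilde F(\tilde Z_1,\dots,\tilde Z_I)$ has the required properties.
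\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}(a)]
Write $\bar x=d^{-1}\sum_j(2x_j-1)$ and $h=1-|\bar x|$, so that $h\le f\le2h$. One of the corners $\mathbf 0,\mathbf 1$ is at squared distance at most $h/2$ from $x$. Moving to it along a segment in time $1/2$ costs at most $h$. Hence $0\le V\le f$.

If $\bar x=0$, a trajectory from $x$ either keeps $|\bar y|\le1/2$ on $[0,1]$, or has $\int_0^1\|u\|\,dt\ge1/4$. In both cases its cost exceeds $1/60$. Since $|P-V|\le0.002$, we get $P>0.0145$ on $\{\bar x=0\}$, while $P\le0.002$ at both corners.

Consider the even extension of $P$ on the torus, and approximate it in $C^2$ by Morse functions. Their sublevel sets at level $0.014$ are disconnected, and the torus is connected. Only critical points of index one can merge components of sublevel sets \cite{Mil}. Passing to the limit, we find $x_0\in\Omega$ such that $DP(x_0)=0$, $P(x_0)\ge0.014$, and $D^2P(x_0)$ has at most one negative eigenvalue. At $x_0$ we have $V\ge0.012$, and so
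\[
-\nu\Delta P\ge f-\mu V-2\delta\ge V/2-2\delta\ge1/250 .
\]
Thus $D^2P(x_0)$ has an eigenvalue at most $-1/250$.

Let $n\ge1$ be the degree of $P$. Markov's inequality on the ball of a normed space \cite{Sar} gives
\[
|D\phi(x)\cdot v|\le2n^2|v|_\infty\sup_\Omega|\phi|\qquad(x\in\Omega)
\]
for every polynomial $\phi$ of degree at most $n$. Apply it twice, with $|P|\le2$, and average $v^\top D^2P\,v$ over sign vectors $v$. This yields $|\Delta P|\le8n^4$. The residual bound then gives $d|DP|^2=\|\nabla P\|^2\le20n^4$.

For a Euclidean unit vector $e$, apply Markov's inequality to $\phi=DP\cdot e$. We obtain $|e^\top D^2P\,e|\le9n^4d^{-1/2}$. Hence $n^4\ge\sqrt d/2250$, and so $n\ge d^{1/8}/7$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}(b)]
We use locally independent parity constraints, as in lower bounds for relaxation hierarchies \cite{Sch}. Fix an integer $\ell\ge6$. Gallager's regular codes have linear minimum distance \cite{Gal}. Transposing their parity-check matrices gives $c'>0$ and, for infinitely many $n$, a binary $n\times n'$ matrix $A$ with $n'=3n/\ell$ and the following properties. It has three ones in each row and $\ell$ in each column, and any set of at most $c'n$ rows is linearly independent over $\mathbb F_2$.

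With $d=n+n'$, define
\[
f(x,z)=\frac1{2n}\sum_{i=1}^n\Big(1-(1-2x_i)\prod_{j:\,A_{ij}=1}(1-2z_j)\Big),\qquad(x,z)\in[0,1]^{n+n'} .
\]
This quartic takes values in $[0,1]$ and satisfies \eqref{eq:Lip} with $L=2\ell$. Each variable occurs in at most $\ell$ summands. At a binary point, $f$ is the fraction of indices with $x_i\ne(Az)_i$.

For binary $z$, moving from $(Az,0)$ to $(Az,z)$ along a segment shows that
\[
V(Az,0)\le\sqrt{2n'/d}\le\sqrt{6/\ell}.
\]

There are at most $2^{n/2}$ vectors $Az$, and a Hamming ball of radius $n/10$ has at most $2^{0.47n}$ points. For large $n$, at least half of all binary $x$ are therefore at distance at least $n/10$ from every $Az$. For such $x$, multilinearity gives $f(x,z)\ge1/10$ for all $z\in[0,1]^{n'}$. Along a trajectory from $(x,0)$, either $f\ge1/20$ throughout $[0,1]$, or $\int_0^1\|u\|\,dt\ge1/40$. Hence $V(x,0)\ge c''$ for an absolute constant $c''>0$.

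Choose $\ell$ with $\sqrt{6/\ell}\le c''/4$. Compare two laws for $x$: the uniform law on $\{0,1\}^n$, and the law of $Az$ with $z$ uniform. The means of $V(x,0)$ under them differ by at least $c''/4$. Yet the two laws have the same marginals on every set of at most $c'n$ coordinates.

A monomial in $\mathrm{HC}_J$ involves at most $\log_2(J+1)$ variables. If this number is at most $c'n$, then $P(x,0)$ has the same mean under both laws, and so $\sup|P-V|\ge c''/8$. The claim follows with $c=\min\{c'/2,c''/8\}$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AKK} B.~Azmi, D.~Kalise, and K.~Kunisch, \emph{Optimal feedback law recovery by gradient-augmented sparse polynomial regression}, J. Mach. Learn. Res., 22 (2021).

\bibitem{BDOT} M.~Bachmayr, G.~Dusson, C.~Ortner, and J.~Thomas, \emph{Polynomial approximation of symmetric functions}, Math. Comp., 93 (2024).

\bibitem{BK} M.~Bardi and H.~Kouhkouh, \emph{An Eikonal equation with vanishing Lagrangian arising in global optimization}, Appl. Math. Optim., 87 (2023).

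\bibitem{BW} X.~Bei and W.~Wu, \emph{The optimizer's windfall: bounding hindsight gain under random restrictions}, arXiv:2611.03468, 2026.

\bibitem{BeK} I.~Bender and R.~Krauthgamer, \emph{Optimal sample complexity for Max-Cut}, arXiv:2611.03205, 2026.

\bibitem{CDJS} P.~Cardaliaguet, S.~Daudin, J.~Jackson, and P.~E. Souganidis, \emph{An algebraic convergence rate for the optimal control of McKean--Vlasov dynamics}, SIAM J. Control Optim., 61 (2023).

\bibitem{CD} A.~Cecchin and F.~Delarue, \emph{Selection by vanishing common noise for potential finite state mean field games}, Comm. Partial Differential Equations, 47 (2022).

\bibitem{Del} F.~Delarue, \emph{Restoring uniqueness to mean-field games by randomizing the equilibria}, Stoch. Partial Differ. Equ. Anal. Comput., 7 (2019).

\bibitem{DL} R.~A. DeVore and G.~G. Lorentz, \emph{Constructive Approximation}, Springer, 1993.

\bibitem{FS} W.~H. Fleming and H.~M. Soner, \emph{Controlled Markov Processes and Viscosity Solutions}, 2nd ed., Springer, 2006.

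\bibitem{FKR} M.~Fornasier, T.~Klock, and K.~Riedl, \emph{Consensus-based optimization methods converge globally}, SIAM J. Optim., 34 (2024).

\bibitem{FK} A.~Frieze and R.~Kannan, \emph{Quick approximation to matrices and applications}, Combinatorica, 19 (1999).

\bibitem{Gal} R.~G. Gallager, \emph{Low-Density Parity-Check Codes}, MIT Press, 1963.

\bibitem{GT} D.~Gilbarg and N.~S. Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, 2nd ed., Springer, 1983.

\bibitem{GH} P.~Grohs and L.~Herrmann, \emph{Deep neural network approximation for high-dimensional parabolic Hamilton--Jacobi--Bellman equations}, arXiv:2103.05744, 2021.

\bibitem{HHKK} Y.~Huang, M.~Herty, D.~Kalise, and N.~Kantas, \emph{Fast and robust consensus-based optimization via optimal feedback control}, arXiv:2411.03051, 2024.

\bibitem{HKK} Y.~Huang, D.~Kalise, and H.~Kouhkouh, \emph{Non-convex global optimization as an optimal stabilization problem: convergence rates}, arXiv:2511.11122, 2025.

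\bibitem{JL} J.~Jackson and D.~Lacker, \emph{Approximately optimal distributed stochastic controls beyond the mean field setting}, arXiv:2301.02901, 2023.

\bibitem{KK} D.~Kalise and K.~Kunisch, \emph{Polynomial approximation of high-dimensional Hamilton--Jacobi--Bellman equations and applications to feedback control of semilinear parabolic PDEs}, SIAM J. Sci. Comput., 40 (2018).

\bibitem{KV} K.~Kunisch and D.~V\'asquez-Varas, \emph{Consistent smooth approximation of feedback laws for infinite horizon control problems with non-smooth value functions}, J. Differential Equations, 411 (2024).

\bibitem{Lee} J.~D. Lee, I.~Panageas, G.~Piliouras, M.~Simchowitz, M.~I. Jordan, and B.~Recht, \emph{First-order methods almost always avoid strict saddle points}, Math. Program., 176 (2019).

\bibitem{LT} R.~J. Lipton and R.~E. Tarjan, \emph{Applications of a planar separator theorem}, SIAM J. Comput., 9 (1980).

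\bibitem{Loj} S.~{\L}ojasiewicz, \emph{Sur les trajectoires du gradient d'une fonction analytique}, Seminari di Geometria 1982--1983, Universit\`a di Bologna, 1984.

\bibitem{Mil} J.~Milnor, \emph{Morse Theory}, Princeton University Press, 1963.

\bibitem{Mun} S.~Munoz, \emph{The optimal rate of convergence in mean field control via recoupled shadow flows}, arXiv:2607.11062, 2026.

\bibitem{PTTM} R.~Pinnau, C.~Totzeck, O.~Tse, and S.~Martin, \emph{A consensus-based model for global optimization and its mean-field limit}, Math. Models Methods Appl. Sci., 27 (2017).

\bibitem{RWZ} M.~Romero, M.~Wrochna, and S.~\v{Z}ivn\'y, \emph{Pliability and approximating Max-CSPs}, J. ACM, 70 (2023).

\bibitem{Sar} Y.~Sarantopoulos, \emph{Bounds on the derivatives of polynomials on Banach spaces}, Math. Proc. Cambridge Philos. Soc., 110 (1991).

\bibitem{Sch} G.~Schoenebeck, \emph{Linear level Lasserre lower bounds for certain $k$-CSPs}, in Proc. 49th IEEE Symposium on Foundations of Computer Science, 2008.

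\bibitem{Tan} H.~Tanaka, \emph{Stochastic differential equations with reflecting boundary condition in convex regions}, Hiroshima Math. J., 9 (1979).

\end{thebibliography}

\end{document}
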